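# Approximation of Antisymmetric Functions Using Sums of Pairwise Products and Determinants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fermionic neural networks write an antisymmetric function of $N$ points in $\mathbb R^d$ as a sum of determinants, or of cheaper pairwise products, whose entries may depend on all the points. It is known that $dN+1$ terms with continuous entries are universal, and it has been asked whether so many are necessary. For real pairwise products we show that the smallest number of terms allowing uniform approximation is $(d-1)N-O_d(N^{2/3})$. For determinants in dimension $d\ge3$ we show that at least $\sqrt{N/8}$ terms are necessary, even with complex orbitals of unrestricted complexity. In the plane we give an exact representation with $\lceil2\sqrt N\rceil$ real determinants, so there a linear number is necessary for real pairwise products but not for real determinants.

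## 1 Introduction

Neural networks such as FermiNet [18] and PauliNet [12] are among the most accurate trial wave functions for interacting electrons. Such a function must change sign when two identical particles are exchanged. The usual architecture computes permutation equivariant features, arranges them in $K$ square matrices, and adds the determinants. To reduce the cost, several authors replace determinants by Vandermonde-type products over pairs of particles [11, 17, 24] or by sorting [19]. The features can be made more accurate by enlarging the network, but $K$ is usually fixed beforehand. It is therefore natural to ask how large $K$ must be for universality.

One determinant represents every antisymmetric function if its entries may be discontinuous [18]. Neural networks, however, produce continuous entries. Hutter [14] proved that one determinant with continuous entries suffices for $d=1$ and left higher dimensions open. Ye et al. [24] proved that $dN+1$ Vandermonde-type terms, or $dN+1$ determinants, suffice in every dimension. They asked whether this number of determinants is necessary. Fu [9] obtained universality with two complex terms in the plane and linearly many terms in higher dimensions.

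The available lower bounds restrict the orbitals, either to one-particle functions [25] or to polynomials of bounded degree [13]. They do not apply to arbitrary continuous orbitals. The norm also matters. Carleo and Rossi [6] showed that for $d\le3$ one complex determinant gives density in $H^1$, and at most two give density in $H^2$.

In this paper we study uniform approximation, the setting of the universality questions in [9, 14, 24]. We determine the number of real pairwise products asymptotically, including its leading constant. We prove a polynomial lower bound for determinants in three and more dimensions. We also reduce the linear upper bound for real determinants in the plane to $O(\sqrt N)$.

Our lower bounds use the cohomological method of Schwarz [20]. It was applied to configuration spaces by Smale [22], Vassiliev [23] and Karasev [15], and related obstructions to continuous canonicalization appear in [8]. These results do not directly bound $K$. The terms may depend on the target, and they are unconstrained on its zero set. We must therefore find obstructions inside a set where a single antisymmetric function does not vanish.

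Section 2 defines the two architectures and Section 3 states the results. Section 4 proves three propositions and deduces the theorems. Section 5 discusses what remains open, and the Appendix states the facts from topology that we quote.

## 2 Definition of antisymmetric networks

Throughout, $d,N\ge2$, $\Omega=[-1,1]^d$ and $\mathbb K\in\{\mathbb R,\mathbb C\}$. The group $S_N$ acts on configurations $X=(x_1,\dots,x_N)$ and on $\mathbb K^N$ by permuting entries. A function $\psi$ is *antisymmetric* if $\psi(\pi X)=\operatorname{sgn}(\pi)\psi(X)$. A map $\varphi$ into $\mathbb K^N$ is *equivariant* if $\varphi(\pi X)=\pi\varphi(X)$, and a matrix-valued map is equivariant if its columns are.

We write $\mathrm{Conf}_N\subset(\mathbb R^d)^N$ for the set of configurations of distinct points. Antisymmetric functions vanish outside it. The norm $\|\cdot\|$ is the supremum norm on $\Omega^N$.

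**Definition 1 (Determinant).** A determinant over $\mathbb K$ is a function $\det\Phi(X)$, where $\Phi:\Omega^N\to\mathbb K^{N\times N}$ is continuous and equivariant.

These are the generalized Slater, or backflow, determinants with entries $\varphi_j(x_i;\{x_l\}_{l\ne i})$. Symmetric prefactors can be absorbed into one column.

**Definition 2 (Pairwise product).** A pairwise product over $\mathbb K$ is a function
$$J(X)\prod_{i<j}f_{ij}(X),$$
where $J,f_{ij}:\Omega^N\to\mathbb K$ are continuous, $J$ is symmetric, $f_{ji}=-f_{ij}$, and $f_{\pi(i)\pi(j)}(\pi X)=f_{ij}(X)$.

The main example is a *Vandermonde term* $J\,\Delta(\varphi)$, where $\varphi$ is equivariant and $\Delta(\varphi)=\prod_{i<j}(\varphi_j-\varphi_i)$. A Vandermonde term is also a determinant.

**Definition 3 (Number of terms).** We denote by $D_{\mathbb K}(d,N)$ the least $K$ such that sums of $K$ determinants over $\mathbb K$ are dense in the continuous antisymmetric functions $\Omega^N\to\mathbb K$. The number $P_{\mathbb K}(d,N)$ is defined in the same way with pairwise products.

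**Remark 1.** All entries may depend on the target and on the accuracy. Lower bounds on these numbers therefore hold for continuous networks of every width and depth.

## 3 Main results on the number of terms

Put $r=\lfloor(d-1)/2\rfloor$.

**Theorem 1.** For all $d,N\ge2$,
$$(d-1)N-5d^3N^{2/3}\ \le\ P_{\mathbb R}(d,N)\ \le\ (d-1)(N-1)+1 .$$
The upper bound also holds for $P_{\mathbb C}$, $D_{\mathbb R}$ and $D_{\mathbb C}$. If $d\ge3$, then $P_{\mathbb C}(d,N)>r\lfloor N/4\rfloor$.

In three dimensions the optimal number of real pairwise products is thus $(2-o(1))N$, compared with the $3N+1$ terms of [24].

**Theorem 2.** Let $d\ge3$ and let $p\le N/2$ be an odd prime. There is a real continuous antisymmetric $\psi$ with $\|\psi\|=1$ such that $\|\psi-\Psi\|\ge1$ whenever $\Psi$ is a sum of
$$K\le\min\Big\{p-1,\ r\Big\lfloor\frac N{2p}\Big\rfloor\Big\}$$
complex determinants. Consequently $D_{\mathbb K}(d,N)\ge\sqrt{N/8}$ for all $N$, and for fixed $d$,
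$$D_{\mathbb K}(d,N)\ge(1-o(1))\sqrt{rN/2}.$$

On this target, a sum with too few determinants does no better than the zero function.

**Theorem 3.** In the plane, $D_{\mathbb C}(2,N)=1$ and
$$\lfloor\log_2(N+2)\rfloor-1\ \le\ D_{\mathbb R}(2,N)\ \le\ \lceil2\sqrt N\rceil .$$

All upper bounds above are attained by exact representations. The statement on $D_{\mathbb C}(2,N)$ is elementary and uses the complex Vandermonde matrix, as in [9]. We include it for comparison.

## 4 Coverings by orderings and frames

### 4.1 From approximation to coverings

A *test family* consists of a subgroup $G$ of the alternating group $A_N$, a finite cell complex $Y$ with a free cellular $G$-action, and a continuous $G$-equivariant map $\iota:Y\to\Omega^N$ satisfying
$$\pi\,\iota(y)=\iota(y')\ \text{ for some } y,y'\in Y\quad\Longrightarrow\quad\pi\text{ is even}.\tag{1}$$
It defines a vector bundle $\xi_{\mathbb K}=(Y\times\mathbb K^N)/G$ over $Y/G$.

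**Proposition 1.** For every test family there is a real continuous antisymmetric $\psi$ with $\|\psi\|=1$ and the following property. Suppose that $\|\psi-\sum_{k=1}^K\Psi_k\|<1$.

(a) If the $\Psi_k$ are continuous and antisymmetric, the $G$-invariant open sets $U_k=\{y:\Psi_k(\iota(y))\ne0\}$ cover $Y$.

(b) If the $\Psi_k$ are determinants over $\mathbb K$, every product of $K$ characteristic classes of $\xi_{\mathbb K}$ of positive degree is zero.

(c) If the $\Psi_k$ are real pairwise products, the classifying map induces zero from $H^j(BG;\mathbb F_2)$ to $H^j(Y/G;\mathbb F_2)$ for all $j\ge K$.

*Proof.* Let $T^+$ and $T^-$ be the unions of $\pi\iota(Y)$ over even and odd $\pi$. By (1) they are disjoint compact sets. The function
$$\psi(X)=\frac{\operatorname{dist}(X,T^-)-\operatorname{dist}(X,T^+)}{\operatorname{dist}(X,T^-)+\operatorname{dist}(X,T^+)}$$
is continuous and antisymmetric, has norm $1$, and equals $1$ on $\iota(Y)$. Hence $\sum_k\Psi_k$ has no zero on $\iota(Y)$, which gives (a).

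For (b), we use the standard cup product argument. If $\alpha_k\in H^*(Y/G)$ restricts to zero on $U_k/G$, it lifts to $H^*(Y/G,U_k/G)$. The product of these lifts lies in $H^*(Y/G,Y/G)=0$. Thus
$$\alpha_k|_{U_k/G}=0\ \text{ for all }k\quad\Longrightarrow\quad\alpha_1\cdots\alpha_K=0.\tag{2}$$
If $\Psi_k=\det\Phi_k$, the columns of $\Phi_k\circ\iota$ are sections of $\xi_{\mathbb K}$ and form a basis over $U_k/G$. So the bundle is trivial there, and (2) applies.

For (c), let $Q$ be a Sylow $2$-subgroup of $G$, and let $\mathcal T$ be the set of tournaments on $\{1,\dots,N\}$. A permutation of order two exchanges some pair of vertices, so it preserves no tournament. Every nontrivial subgroup of $Q$ contains such a permutation. Therefore $Q$ acts freely on $\mathcal T$.

On $U_k$, the signs of the factors $f_{ij}$ of $\Psi_k$ define a locally constant equivariant map to $\mathcal T$. An invariant partition of unity combines these maps into a $Q$-equivariant map from $Y$ to the join of $K$ copies of $\mathcal T$. This join is a free $Q$-complex of dimension $K-1$. Hence $H^j(BQ;\mathbb F_2)\to H^j(Y/Q;\mathbb F_2)$ is zero for $j\ge K$.

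The covering $Y/Q\to Y/G$ has odd degree, so by the transfer it induces an injection in mod $2$ cohomology. This proves (c). ∎

The simplest way to satisfy (1) is to use every cluster of particles twice. We write $E_s\subset\mathrm{Conf}_s$ for the finite complex of Lemma 4.

**Lemma 1.** Let $p$ be a prime and $2pm\le N$. There is a test family with $Y=(E_p)^m$ and $G=(\mathbb Z/p)^m$ in which the $i$-th factor cyclically permutes two blocks of $p$ particles simultaneously.

*Proof.* Choose $2m$ disjoint balls in $\Omega$, with centers $c_i,c_i'$, and $N-2pm$ distinct points $z_l$ outside them. For $\delta>0$ so small that each block stays in its ball, set
$$\iota(y)=(c_1+\delta y_1,\ c_1'+\delta y_1,\ \dots,\ c_m+\delta y_m,\ c_m'+\delta y_m,\ z_1,z_2,\dots).$$
Suppose $\pi\iota(y)=\iota(y')$. Then $\pi$ preserves each block and fixes the remaining indices. Its restrictions to the two $i$-th blocks both send $y_i$ to $y_i'$. They coincide because the points of $y_i$ are distinct. So $\pi$ is even. ∎

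Doubling loses a factor of two. For the sharp constant in Theorem 1 we will instead record the parity of a permutation in the positions of $o(N)$ extra particles.

### 4.2 Constructing orderings and frames

The next proposition is a form of the classical upper bound for the Schwarz genus of a configuration space; see [15, 23]. We give a direct proof.

**Proposition 2.** The space $\mathrm{Conf}_N$ is covered by $(d-1)(N-1)+1$ invariant open sets $V_c$, each carrying a locally constant equivariant map $R_c$ whose values are rearrangements of $(1,\dots,N)$.

*Proof.* Let $n_a(X)$ be the number of distinct projections of the particles onto the first $a$ coordinates. For $0\le c\le(d-1)(N-1)$, let
$$Z_c=\Big\{X\in\mathrm{Conf}_N:\ \sum_{a=1}^{d-1}(N-n_a(X))=c\Big\}.$$
Let $R(X)$ be the vector of ranks of the particles in lexicographic order.

A small perturbation can only refine the partitions of the particles by equal projections. Within $Z_c$ it must preserve all these partitions, since their total number of parts is fixed. For each pair of particles it then preserves the first coordinate in which they differ, and the sign of that difference. Thus $R$ is locally constant on $Z_c$.

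For $X\in Z_c$, let $\epsilon(X)>0$ be the distance from $X$ to $\{X'\in Z_c:R(X')\ne R(X)\}$. If the open balls $B(X,\epsilon(X)/2)$ and $B(X',\epsilon(X')/2)$ meet, then $R(X)=R(X')$. Let $V_c$ be the union of these balls, intersected with $\mathrm{Conf}_N$, and put $R_c=R(X)$ on the ball about $X$. ∎

We fix a continuous symmetric partition of unity $(\rho_c)$ on $\mathrm{Conf}_N$ subordinate to this cover.

**Lemma 2.** Let $s\ge2$ and $m\ge1$. For some $L\le d^2s^2$ there is a continuous map $\eta:(E_s)^m\to S^{L-1}$ with
$$\eta(gy)=\operatorname{sgn}(g)\,\eta(y),\qquad g\in(S_s)^m .$$

*Proof.* Put $a=(d-1)(s-1)+1\le ds$, and apply Proposition 2 with $s$ particles. The vector $(\rho_c\Delta(R_c))_c\in\mathbb R^a$ is continuous, antisymmetric and nowhere zero. Normalize it to a unit vector $\eta_0$.

Form the product $\eta_0(y_1)\cdots\eta_0(y_m)$ in the Clifford algebra of $\mathbb R^a$. It transforms by $\operatorname{sgn}(g)$. For every $m$ it lies in the group $\mathrm{Pin}(a)$, a compact manifold of dimension $a(a-1)/2$ that does not contain $0$.

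Take $L=a(a-1)/2+1\le d^2s^2$. By Sard's theorem, a generic linear map from the Clifford algebra to $\mathbb R^L$ has no zero on $\mathrm{Pin}(a)$. Composing with such a map and normalizing gives $\eta$. ∎

To turn local bases into determinants, we use the $N$-th root device of [14].

**Lemma 3.** Let $M_1,\dots,M_K:\mathrm{Conf}_N\to\mathbb K^{N\times N}$ be continuous and equivariant, with at least one invertible at each point. Then every continuous antisymmetric $\psi:\Omega^N\to\mathbb K$ is a sum of $K$ determinants over $\mathbb K$.

*Proof.* Set $\psi_k=\psi\,|\det M_k|^2/\sum_l|\det M_l|^2$, extended by zero at collisions. These functions are continuous because $|\psi_k|\le|\psi|$, and they sum to $\psi$.

Where $\psi_k\ne0$, the matrix $O_k=M_k(M_k^*M_k)^{-1/2}$ is unitary and equivariant, and $u_k=\psi_k/\det O_k$ is symmetric. There we define
$$\Phi_k=|u_k|^{1/N}\,O_k\operatorname{diag}\big(u_k/|u_k|,1,\dots,1\big),$$
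and elsewhere $\Phi_k=0$. The entries are bounded by $|\psi_k|^{1/N}$, so $\Phi_k$ is continuous. It is equivariant and $\det\Phi_k=\psi_k$. ∎

The planar construction combines two classical facts. One is the quadratic codimension of degeneracies of Lagrangian subspaces [1]. The other is the covering of unitary matrices by sets that omit an eigenvalue [21].

**Proposition 3.** Let $d=2$, $N\ge4$ and $K=\lceil2\sqrt N\rceil$. Then there are real matrices $M_1,\dots,M_K$ as in Lemma 3.

*Proof.* Note that $K\le N$ and $K(K+1)/2>2N$.

*Step 1. A complex frame.* Identify the particles with $z_1,\dots,z_N\in\mathbb C$. The matrix $V=(z_i^{j-1})_{i,j}$ is invertible on $\mathrm{Conf}_N$. Its unitary factor $U=V(V^*V)^{-1/2}$ is smooth and equivariant.

*Step 2. A real part with small kernel.* Consider pairs $(H,W)$, where $H\subset\mathbb R^N$ is a $K$-dimensional subspace and $W$ is a unitary matrix with $WH\subset i\mathbb R^N$. The last condition says that $H\subset\ker\operatorname{Re}W$.

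Such a pair is specified by $H$, an isometry $H\to i\mathbb R^N$, and a unitary map between the complex orthogonal complements. The pairs therefore form a manifold of dimension
$$K(N-K)+\Big(KN-\frac{K(K+1)}2\Big)+(N-K)^2=N^2-\frac{K(K+1)}2 .$$
The smooth map $(X,H,W)\mapsto U(X)^{-1}W$ thus has a domain of dimension less than $N^2$. By Sard's theorem it misses some unitary matrix $g$. Write $U(X)g=A(X)+iB(X)$ with $A$ and $B$ real. Both are equivariant, and
$$\dim\ker A(X)<K\quad\text{for all }X\in\mathrm{Conf}_N.$$

*Step 3. A pencil of real frames.* Let $\sigma(X)$ be the $K$-th smallest singular value of $A(X)$. It is continuous, symmetric and positive. Define
$$M_k=A+t_kB,\qquad t_k=\frac{k-1}K\,\sigma,\qquad k=1,\dots,K.$$

Fix $X$ and put $W=A+iB$. The matrix $W^TW$ is symmetric and unitary, so its real and imaginary parts are commuting real symmetric matrices. Hence $W^TW=O_2^T\Lambda^2O_2$, with $O_2$ real orthogonal and $\Lambda=\operatorname{diag}(e^{i\theta_l})$. The matrix $O_1=WO_2^T\Lambda^{-1}$ is unitary and satisfies $O_1^TO_1=I$, so it is real. Consequently
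$$M_k=O_1\operatorname{diag}(\cos\theta_l+t_k\sin\theta_l)\,O_2,$$
and the singular values of $A$ are the numbers $|\cos\theta_l|$.

Suppose all $M_k$ are singular. Then for each $k$ some index $l$ has $\cot\theta_l=-t_k$. These $K$ indices are distinct, and each satisfies $|\cos\theta_l|\le t_k<\sigma$. This contradicts the definition of $\sigma$. ∎

### 4.3 Proof of main results

*Proof of Theorem 1.* We begin with the upper bound. Given $\psi$, put $\psi_c=\rho_c\psi$, extended by zero at collisions. Where $\psi_c\neq0$ define
$$\varphi^c=|\psi_c|^{1/(N(N-1))}R_c,\qquad J_c=\psi_c/\Delta(\varphi^c),$$
and set both to zero elsewhere. The function $J_c$ is symmetric, and $|J_c|$ is a constant multiple of $|\psi_c|^{1/2}$. So both maps are continuous, and $\psi=\sum_cJ_c\Delta(\varphi^c)$ is a sum of $(d-1)(N-1)+1$ Vandermonde terms.

The lower bound for $P_{\mathbb R}$ takes three steps. Cohomology has coefficients in $\mathbb F_2$.

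*Step 1. The test family.* Let $s$ be the power of two with $N^{1/3}\le s<2N^{1/3}$. Let $L\le4d^2N^{2/3}$ be the number from the proof of Lemma 2, which does not depend on $m$, and put $m=\lfloor(N-L)/s\rfloor$. If $m<1$, then $N<(4d^2+2)N^{2/3}$ and the claimed bound is negative. So assume $m\ge1$.

Let $Y=(E_s)^m$ and $\Gamma=(S_s)^m$, and let $G\subset\Gamma$ be the subgroup of even permutations. Define $\iota(y)$ as follows, using disjoint small balls with centers $c_i$ and $b_l$:

- the $i$-th block of $s$ particles is $c_i+\delta y_i$;
- for $l=1,\dots,L$, one particle is placed at $b_l+\delta\eta_l(y)(1,0,\dots,0)$;
- the remaining particles are fixed at distinct points outside the balls.

This map is $G$-equivariant. If $\pi\iota(y)=\iota(y')$, then $\pi$ preserves the blocks and fixes all other indices. Hence $\pi\in\Gamma$, $y'=\pi y$ and $\eta(y')=\eta(y)$. Lemma 2 now shows that $\pi$ is even, so (1) holds.

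*Step 2. The obstruction.* Put $q=m(d-1)(s-1)$. By Lemma 6 and the Künneth formula, $H^q(Y/\Gamma)\ne0$ and every class in $H^*(Y/\Gamma)$ comes from $B\Gamma$.

Let $w\in H^1(Y/\Gamma)$ be the class of the double covering $Y/G\to Y/\Gamma$. The map $\eta$ induces a map $Y/\Gamma\to\mathbb{RP}^{L-1}$ that pulls the generator back to $w$. Therefore $w^L=0$.

Let $K=P_{\mathbb R}(d,N)$ and $j\ge K$. The pullback to $Y/G$ of any class in $H^j(Y/\Gamma)$ comes from $BG$, so it vanishes by Proposition 1(c). The Gysin sequence of the double covering then gives
$$H^j(Y/\Gamma)=w\,H^{j-1}(Y/\Gamma)\qquad(j\ge K).$$
If $K\le q$, iteration yields $0\ne H^q(Y/\Gamma)=w^{q-K+1}H^{K-1}(Y/\Gamma)$, so $q-K+1<L$. In all cases $K\ge q-L$.

*Step 3. The count.* We have $ms\ge N-L-s$, $m\le N^{2/3}$ and $s\le2N^{2/3}$. Hence
$$K\ge(d-1)N-dL-3(d-1)N^{2/3}\ge(d-1)N-5d^3N^{2/3}.$$

It remains to treat complex pairwise products when $d\ge3$. We may assume $N\ge4$. Use the construction of Lemma 1 with $p=2$ and $m=\lfloor N/4\rfloor$, taking for $E_2$ the antipodal pairs on $S^{d-1}$. Then $Y/G=(\mathbb{RP}^{d-1})^m$. Let $\lambda_i$ be the tautological line bundle of the $i$-th factor, and let $a_i=w_1(\lambda_i)$.

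Consider the factor of $\Psi_k$ belonging to the two particles of one of the $i$-th blocks. It is odd under the $i$-th generator of $G$ and invariant under the others. It is therefore a section of $\lambda_i\otimes\mathbb C$ with no zero on $U_k/G$. Thus every $a_i^2$ vanishes on every $U_k/G$. Since $\prod_i(a_i^2)^r\ne0$, (2) forces $K>rm$. ∎

**Remark 2.** The real lower bound uses only that, on the test family, a term vanishes wherever one of its comparisons $f_{ij}$ does. It therefore also covers sorting-based terms [19] and the normalized Vandermonde terms of [24].

*Proof of Theorem 2.* Use Lemma 1 with $m=\lfloor N/(2p)\rfloor$, and take coefficients in $\mathbb F_p$. Let $t\in H^2(E_p/(\mathbb Z/p))$ be the first Chern class of the line bundle of a faithful character, and put $u=t^{p-1}$. Since $2r(p-1)\le(d-1)(p-1)$, Lemma 5 gives $u^r\ne0$.

The regular representation of $\mathbb Z/p$ is the sum of all its characters. Its bundle therefore has total Chern class
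$$\prod_{a\in\mathbb F_p}(1+at)=1-u.$$
The bundle $\xi_{\mathbb C}$ consists of two regular representations for each factor of $G$, together with a trivial summand. Writing $u_i$ for the class $u$ on the $i$-th factor, we get
$$c(\xi_{\mathbb C})=\prod_{i=1}^m(1-u_i)^2,\qquad c_{p-1}(\xi_{\mathbb C})=-2(u_1+\dots+u_m).$$

Let $K\le\min\{p-1,rm\}$, and choose integers $0\le k_i\le r$ with sum $K$. The Künneth component of $c_{p-1}(\xi_{\mathbb C})^K$ in multidegree $(2(p-1)k_i)_i$ is
$$(-2)^K\frac{K!}{k_1!\cdots k_m!}\;u^{k_1}\otimes\dots\otimes u^{k_m}.$$
It is nonzero because $p$ is odd and $K<p$. By Proposition 1(b), no sum of $K$ complex determinants lies at distance less than $1$ from $\psi$. The target is real, so this bounds both $D_{\mathbb R}$ and $D_{\mathbb C}$.

If $N\ge18$, let $p$ be the largest prime not exceeding $\sqrt{N/2}$. Then $p\ge3$ and $m\ge p$, so $D_{\mathbb K}\ge p$. Bertrand's postulate gives $p>\sqrt{N/8}$. If $6\le N<18$, the choice $p=3$ gives $D_{\mathbb K}\ge2>\sqrt{N/8}$. For $N<6$ the bound is trivial.

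Finally, for large $N$ let $p$ be the largest prime not exceeding $\sqrt{rN/2}$. Then $rm\ge p-r$, and $p=(1-o(1))\sqrt{rN/2}$ by the prime number theorem. This gives the asymptotic bound. ∎

**Remark 3.** For even $N$ the same obstruction applies to an explicit paired wave function. Arrange the family of Lemma 1 so that half of the particles lie in a set of diameter less than $|v|/2$, and the others are their translates by a vector $v$. Put
$$h(x)=e^{-\tau|x-v|^2}-e^{-\tau|x+v|^2}.$$
As $\tau\to\infty$, the skew-symmetric matrix $(h(x_j-x_i))_{i,j}$ converges uniformly on $\iota(Y)$ to the signed matrix of a perfect matching. So for large $\tau$ its Pfaffian has no zero on $\iota(Y)$. This single Pfaffian is then not a uniform limit of sums of $K$ determinants, for $K$ as in Theorem 2.

*Proof of Theorem 3.* Lemma 3 applied to the matrix $(z_i^{j-1})$ gives $D_{\mathbb C}(2,N)=1$. The real upper bound follows from Lemma 3 and Proposition 3 when $N\ge4$, and from Theorem 1 when $N\le3$.

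For the lower bound, put $K=\lfloor\log_2(N+2)\rfloor-2$. We may assume $K\ge1$. Let $m=2^{K+1}-2$, so that $2(m+1)\le N$. Take $Y=(S^1)^m\subset\mathbb C^m$ and write $y_0=y_1\cdots y_m$. Place pairs of particles at $c_i\pm\delta y_i$, for $0\le i\le m$, in disjoint balls. Fix the other particles at distinct points outside these balls.

The $i$-th generator of $G=(\mathbb Z/2)^m$ negates $y_i$, and so swaps the particles within pair $i$ and within pair $0$. Any permutation between two such configurations swaps the particles in an even number of pairs, because it preserves the relation $y_0=y_1\cdots y_m$. Thus (1) holds.

We have $H^*(Y/G;\mathbb F_2)=\mathbb F_2[a_1,\dots,a_m]/(a_i^2)$. The elementary symmetric polynomials in the $a_i$ satisfy $e_ie_j=\binom{i+j}{i}e_{i+j}$. The total Stiefel–Whitney class is
$$w(\xi_{\mathbb R})=(1+e_1)\prod_{i=1}^m(1+a_i).$$
Hence $w_j=e_j+e_1e_{j-1}=(j+1)e_j$, which equals $e_j$ for even $j$. Distinct powers of two add without binary carries, so Lucas' theorem gives
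$$w_2w_4\cdots w_{2^K}=e_m=a_1\cdots a_m\ne0.$$
By Proposition 1(b), $K$ real determinants do not suffice. ∎

## 5 Discussion

For real pairwise products, Theorem 1 settles the asymptotic number of terms. Linear growth is necessary, and the optimal constant is $d-1$. General determinants behave differently. In the plane, $O(\sqrt N)$ real determinants suffice, while in three or more dimensions even complex ones are needed in number $\Omega(\sqrt N)$.

We have not determined the exact order for determinants. Our bounds leave it between $\sqrt N$ and $N$ for fixed $d\ge3$, and between $\log N$ and $\sqrt N$ for real determinants in the plane.

The lower bounds concern the supremum norm. They are compatible with the Sobolev density results of [6] and do not prevent variational energies from converging. They do show that in dimension $d\ge3$, enlarging the feature network cannot make an architecture with a fixed number of determinants uniformly universal for all $N$.

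## 6 Appendix

We quote three known facts about configuration spaces of $\mathbb R^d$, $d\ge2$. For characteristic classes and the Gysin sequence we refer to [16].

**Lemma 4** ([4]). The space $\mathrm{Conf}_s$ contains a finite cell complex $E_s$, with a free cellular $S_s$-action, that is an $S_s$-equivariant deformation retract of it.

By Lemma 4, the next two statements also hold with $E_p$ and $E_s$ in place of $\mathrm{Conf}_p$ and $\mathrm{Conf}_s$.

**Lemma 5** (Cohen and Lusk [7]; see also [3]). Let $p$ be an odd prime, and let $\mathbb Z/p$ act on $\mathrm{Conf}_p$ by cyclic shifts. The map
$$H^j(B\mathbb Z/p;\mathbb F_p)\to H^j\big(\mathrm{Conf}_p/(\mathbb Z/p);\mathbb F_p\big)$$
is injective for $j\le(d-1)(p-1)$.

**Lemma 6** (Fuks [10] for $d=2$, Cohen [5] in general; see also [2]). The map
$$H^*(BS_s;\mathbb F_2)\to H^*(\mathrm{Conf}_s/S_s;\mathbb F_2)$$
is surjective. If $s$ is a power of two, then $H^{(d-1)(s-1)}(\mathrm{Conf}_s/S_s;\mathbb F_2)\ne0$.
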